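# A Pigeonhole Proof of the Minimality of the Euclidean Norm Linearization in $\mathbb{R}^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

This note concerns the approximation of a disk by a polygon, convex or not, that contains the disk or is contained in it. Duguet et al. [2022] proved that the linearization of Camino et al. [2019] meets any prescribed relative error with the fewest possible sides. A proof in a few lines is given here. The plane is cut into $n$ equal sectors, with one cut through a vertex of the given $n$-gon. Some open sector then contains no vertex, and a scalar product with its axis gives the lower bound. The underlying inequality is classical, and the contribution is the simplified proof. The equality case is also proved, as are the versions for objective functions on the whole plane and for ellipses.

## 1 Introduction

This note studies how many linear pieces are needed to replace a two-dimensional euclidean norm in an optimization model. Such norms express proximity and separation constraints, and linearizing them turns a mixed-integer nonlinear program into a mixed-integer linear one. Each piece costs constraints or binary variables, so the required accuracy should be reached with as few pieces as possible.

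Camino et al. [2019] replace the norm by scalar products with equally spaced unit vectors, which amounts to replacing a disk by a regular polygon. The main theorem of Duguet et al. [2022, Section 2.4] states that no polygon meets a given error threshold with fewer sides. It is one of the special cases in two variables where the minimum number of pieces is known exactly [Duguet et al., 2026]. The theorem counts sides in the plane. With auxiliary variables, a convex approximation can be described by far fewer inequalities [Ben-Tal and Nemirovski, 2001].

The proof of Duguet et al. [2022] takes the convex hull of an inner polygon, inflates it until its vertices reach the circle, and checks six properties of this inflation. It then locates the error at the midpoint of the longest side and balances the central angles. Outer polygons call for a second deformation.

The geometric content of the theorem is older. If a convex $n$-gon contains a disk of radius $r$ and lies in a disk of radius $R$, then $r\le R\cos\frac{\pi}{n}$. This follows from the extremal area properties of inscribed and circumscribed regular polygons [Fejes Tóth, 1953, Chapter I].

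For concentric disks, the shortest earlier argument known to me is the planar case of the standard covering of a sphere by caps. See Aubrun and Szarek [2017, proof of Lemma 6] and Litvak et al. [2025, Section 2.3]. One attaches to each vertex an arc of half-angle $\arccos(r/R)$, shows by a half-plane argument that these arcs cover the circle, adds their lengths and solves for $r/R$. Folklore variants sort the vertices by angle and select the widest gap, or select the side seen from the center under the largest angle.

The proof below keeps the half-plane of the covering argument and replaces the rest by a count: $n-1$ points cannot occupy $n$ disjoint sectors. No arcs are constructed, no vertices are sorted, and no angles, lengths or areas are added. The polygon is only rotated, and convexity is not assumed. The sectors are those of the linearization itself, so one picture gives both halves of the theorem.

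The saving is large compared with the original proof. It is modest compared with the covering argument, which is already short. Placing a cut through one of the points is a familiar way to sharpen a pigeonhole count, and no priority is claimed for that device.

The note is organized as follows. Section 2 recalls the linearization and its error, proves the theorem, and settles the equality case. Section 3 treats objective functions and elliptic constraints, and Section 4 concludes. No cited result is used in the proofs.

## 2 Linearization of the Euclidean Norm

This section first fixes the definitions, which are those of Duguet et al. [2022]. The proof of the main theorem occupies Sections 2.3 and 2.4.

### 2.1 Description of the Method

Let $\|\cdot\|$ be the euclidean norm of $\mathbb{R}^2$ and let $B(t)=\{x:\|x\|\le t\}$. After a translation, the disk to be approximated is $\mathcal D=B(\Delta)$ with $\Delta>0$.

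A *polygon* is the closed region bounded by a simple closed polygonal chain. It need not be convex. It has as many vertices as sides, and at least three of each. A half-plane containing all its vertices contains its sides, and therefore the region they enclose.

For an integer $k\ge3$ and a real $t>0$, set

$$c_k=\cos\frac{\pi}{k},\qquad \mathbf u_i=\Big(\cos\frac{2i\pi}{k},\ \sin\frac{2i\pi}{k}\Big),\qquad Q_k(t)=\{x: x\cdot\mathbf u_i\le t,\ i=1,\dots,k\}.$$

The *euclidean norm linearization* with $k$ scalar products replaces $\mathcal D$ by $Q_k(\Delta)$ from the outside, or by $Q_k(c_k\Delta)$ from the inside.

### 2.2 Error of an Approximation

**Definition 2.1.** A polygon $P\supset\mathcal D$ is an *outer approximation* of $\mathcal D$, with error

$$\frac{a^+}{\Delta}-1,\qquad a^+=\sup\{\|x\|:x\in P\setminus\mathcal D\}.$$

A polygon $P\subset\mathcal D$ is an *inner approximation* of $\mathcal D$, with error

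$$\frac{\Delta}{a^-}-1,\qquad a^-=\inf\{\|x\|:x\in\mathcal D\setminus P\}.$$

The latter error is infinite if $a^-=0$.

Since polygons are closed, $P$ is an approximation with error at most $\epsilon_0$ exactly when

$$B(r)\subset P\subset B(R),\tag{1}$$

where $(r,R)=(\Delta,(1+\epsilon_0)\Delta)$ in the outer case and $(r,R)=(\Delta/(1+\epsilon_0),\Delta)$ in the inner case. In both cases $R/r=1+\epsilon_0$.

### 2.3 Approximation with a Fixed Number of Sides

Cut the plane along the $k$ rays from the origin that lie halfway between consecutive vectors $\mathbf u_i$. This leaves $k$ disjoint open sectors $S_1,\dots,S_k$, whose closures cover the plane. The sector $S_i$ consists of the nonzero vectors making an angle less than $\pi/k$ with $\mathbf u_i$, that is,

$$S_i=\{x: x\cdot\mathbf u_i>c_k\|x\|\}.\tag{2}$$

**Proposition 2.2.** *If a polygon $P$ with $n$ sides satisfies (1) for some $0<r\le R$, then $r\le c_nR$.*

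*Proof.* Take $k=n$, and rotate $P$ about the origin so that one vertex lies on a cut. The other $n-1$ vertices cannot occupy all $n$ sectors, so some $S_i$ contains no vertex. By (2), every vertex $v$ satisfies

$$v\cdot\mathbf u_i\le c_n\|v\|\le c_nR.$$

The half-plane $x\cdot\mathbf u_i\le c_nR$ therefore contains $P$, and in particular the point $r\mathbf u_i$. Hence $r\le c_nR$. $\square$

### 2.4 Minimality of the Number of Scalar Products

**Theorem 2.3** (Duguet et al. [2022]). *Let $\epsilon_0>0$ and*

$$p=\min\Big\{k\in\mathbb N:\ k\ge3,\ \frac{1}{\cos\frac{\pi}{k}}-1\le\epsilon_0\Big\}.$$

*Every polygon that is an inner or outer approximation of $\mathcal D$ with error at most $\epsilon_0$ has at least $p$ sides. The euclidean norm linearization with $p$ scalar products gives an inner and an outer approximation, each with exactly $p$ sides and error at most $\epsilon_0$.*

*Proof.* If such a polygon has $n$ sides, Proposition 2.2 gives $1/c_n\le R/r=1+\epsilon_0$. Thus $n\ge p$.

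Now take $k=p$. Every $x$ lies in the closure of some $S_i$, so

$$c_p\|x\|\le\max_i\,x\cdot\mathbf u_i\le\|x\|.\tag{3}$$

Consequently $B(t)\subset Q_p(t)\subset B(t/c_p)$. As $1/c_p\le1+\epsilon_0$, the sets $Q_p(\Delta)$ and $Q_p(c_p\Delta)$ satisfy (1) in the outer and inner case respectively. Each is a bounded intersection of $p$ half-planes with nonempty interior, hence a polygon with at most $p$ sides. By the first paragraph it has exactly $p$. $\square$

Inequality (3) is the approximation guarantee of Camino et al. [2019]. The proof of the main theorem is now complete, and nothing below is needed for it.

### 2.5 Uniqueness of the Best Polygon

Duguet et al. [2022, Section 2.3] also identify the best inner polygons with a given number of sides. The same count recovers this result, together with its outer version.

**Proposition 2.4.** *Let $n\ge3$. The least error of an inner (resp. outer) approximation of $\mathcal D$ with $n$ sides is $1/c_n-1$. It is attained only by the regular $n$-gons inscribed in (resp. circumscribed about) $\mathcal D$.*

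*Proof.* The value is a lower bound by Proposition 2.2. It is attained by Theorem 2.3 with $\epsilon_0=1/c_n-1$, for which $p=n$.

Let $P$ attain it, so that (1) holds with $r=c_nR$, and rotate $P$ as in Proposition 2.2. Let $w_{i-1}$ and $w_i$ be the points of norm $R$ on the two cuts bounding $S_i$, with indices modulo $n$. Let $E$ be the set of indices $i$ such that $S_i$ contains no vertex.

Fix $i\in E$. As before, $P$ lies in the half-plane $x\cdot\mathbf u_i\le r$, so $r\mathbf u_i$ is a boundary point of $P$. It belongs to $S_i$, so it is not a vertex. Both ends of the side through it must therefore lie on the line $x\cdot\mathbf u_i=r$. The only points of this line in $B(R)\setminus S_i$ are $w_{i-1}$ and $w_i$. Hence $[w_{i-1},w_i]$ is a side of $P$.

Let $m\ge1$ be the number of vertices on the cuts. The remaining vertices occupy at most $n-m$ sectors, so $|E|\ge m$. The distinct vertices $w_i$, $i\in E$, are thus all the vertices on the cuts. For $i\in E$, the vertex $w_{i-1}$ must be one of them, so $i-1\in E$. It follows that $E$ contains every index, and $P$ is the regular polygon $w_1\cdots w_n$, with circumradius $R$ and inradius $r$. $\square$

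## 3 Extensions of the Minimality Result

Duguet et al. [2022, Section 3] carry their theorem over to objective functions and to elliptic constraints. Both extensions are proved here for completeness, with $\epsilon_0$ and $p$ as in Theorem 2.3.

### 3.1 The Norm in the Objective Function

A function $g:\mathbb{R}^2\to\mathbb{R}$ *underestimates* (resp. *overestimates*) the norm with error $\epsilon_0$ if

$$r\|x\|\le g(x)\le R\|x\|\qquad\text{for all }x\in\mathbb{R}^2,\tag{4}$$

with $(r,R)=(1/(1+\epsilon_0),1)$ (resp. $(r,R)=(1,1+\epsilon_0)$). Say that $g$ has *at most $n$ pieces* if there are $n$ affine functions $x\mapsto a_j\cdot x+b_j$ such that $g$ agrees at each point with one of them. Neither continuity nor any particular shape of the pieces is required. In this generality, the classical addition of arc lengths is the convenient tool.

**Proposition 3.1.** *If a function with at most $n$ pieces underestimates or overestimates the norm on all of $\mathbb{R}^2$ with error $\epsilon_0$, then $n\ge p$. The bound is attained by $f_p^-(x)=\max_{1\le i\le p}x\cdot\mathbf u_i$ and by $f_p^+=f_p^-/c_p$ respectively.*

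*Proof.* The last statement follows from (3).

Let $g$ satisfy (4) with at most $n$ pieces, and let $w$ be a unit vector. Some index $j$ is used at infinitely many of the points $tw$, $t=1,2,\dots$ Dividing (4) by $t$ and passing to the limit shows that $w$ belongs to

$$T_j=\{w:\|w\|=1,\ r\le a_j\cdot w\le R\}.$$

These $n$ sets cover the unit circle, so one of them, say $T_j$, has length at least $2\pi/n$.

This set consists of the unit vectors whose unsigned angle with $a_j$ lies in some interval $[\beta,\beta+\delta]\subset[0,\pi/2)$. Its length is $2\delta$, so $\pi/n\le\delta<\pi/2$ and $n\ge3$. The addition formula for the cosine gives

$$r\le\|a_j\|\cos(\beta+\delta)\le\|a_j\|\cos\beta\cos\delta\le R\cos\delta\le c_nR.$$

Hence $1/c_n\le1+\epsilon_0$ and $n\ge p$. $\square$

### 3.2 Elliptic Constraints

A norm with elliptic level sets has the form $x\mapsto\|Ax\|$ for an invertible matrix $A$. The reduction to the euclidean case is that of Duguet et al. [2022]. The map $x\mapsto Ax$ sends the balls of this norm to disks of the same radii, and it preserves numbers of sides and of pieces. Theorem 2.3 and Proposition 3.1 therefore hold for this norm, provided that errors are measured in it and that $x\cdot\mathbf u_i$ is replaced by $(Ax)\cdot\mathbf u_i$.

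## 4 Conclusion

The minimality of the euclidean norm linearization comes from two properties of its sectors. Their closures cover the plane, which bounds the error of the linearization. The open sectors are disjoint, so an $n$-gon with a vertex on a cut leaves one of $n$ sectors without a vertex, which bounds the error of every other polygon from below. This single argument covers inner and outer approximations, convex or not. It relies on the tiling of the circle by equal arcs and is specific to the plane.
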